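\documentclass[a4paper,10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\nb}{\operatorname{ne}}
\newcommand{\an}{\operatorname{an}}

\title{Hard Constraints and Factorization in Logical Credal Networks:\\
A Dichotomy for the Hammersley--Clifford Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which languages of hard constraints, over arbitrary finite
domains, are compatible with the Hammersley--Clifford theorem. Markov
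conditions guarantee a factorization exactly when the language cannot copy a
bit from one variable to another; equivalently, when consistency of its
constraints with evidence is first-order definable. This property can be
tested in polynomial time. When it holds, the global Markov condition yields
a factorization for every Logical Credal Network whose zeros are those of its
hard constraints, even with directed cycles. When it fails, graphs with
bounded cliques require factors of unbounded size. For propositions, the
compatible languages are the non-recursive Horn languages, up to an exchange
of truth values.
\end{abstract}

\section{Introduction}

This paper is about the zero probabilities that logical sentences create in
graphical models. We take up the matter in {\em Logical Credal Networks}
(LCNs) \cite{Marinescu}, where probabilistic assessments over formulas
generate a graph, and the graph generates independence relations.

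Cozman \cite{Cozman} showed that the distributions of a LCN factorize when
its structure is a chain graph and all probabilities are positive. Positivity
excludes any nontrivial sentence that must hold with certainty, which is a
serious restriction for a logical language. He therefore asked which kinds of
logical constraints can be allowed without losing factorization.

The difficulty goes back to the theorem of Hammersley and Clifford \cite{HC}.
Moussouris \cite{Moussouris} showed that it fails in the presence of zeros,
and such failures have been studied further in \cite{CM,GL}. Geiger, Meek and
Sturmfels \cite{GMS} characterized the distributions that factorize, through
a condition on the support and polynomial equations that go beyond
independence. There are also conditions on the support under which
independence suffices. The classical one is the existence of a ``safe''
value. Chandgotia \cite{Chandgotia} extended it by graph folding when the
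underlying graph is bipartite, and Kahle and Sullivant \cite{KS} proved the
theorem for binary variables supported on a natural distributive lattice.
These results do not say where the boundary lies.

We locate the boundary for every finite language of constraints, in the manner
of Schaefer's classification of satisfiability problems \cite{Schaefer}.
There is a single obstruction: the constraints, together with some evidence,
may force two variables to carry the same bit. A language that can do this
admits Markov distributions with exponentially many free parameters on graphs
with bounded cliques. For any other language the Hammersley--Clifford theorem
holds on every graph, and so do its versions for chain graphs and for graphs
with directed cycles. The latter languages turn out to be known in finite
model theory: their constraint satisfaction problems, with constants, are the
first-order definable ones \cite{LLT}. We finish by describing the
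propositional case syntactically, and by determining when a failure can be
repaired by merging equivalent propositions.

\section{Graphs, Markov Conditions, and Factors}\label{sec:graphs}

We collect here the notions we need, mostly following Cozman \cite{Cozman}
and Lauritzen \cite{Lauritzen}.

Let $\cN$ be a finite set of variables. Each variable has a {\em type} $t$
and takes values in a finite nonempty set $D_t$; a {\em proposition} takes
values in $\{0,1\}$. The restriction of a configuration $x$ to
$C\subseteq\cN$ is $x_C$, and the projection of a set $S$ of configurations
is $S_C=\{x_C:x\in S\}$. The {\em support} of a nonnegative function is the
set where it is positive.

A graph $\cG$ on $\cN$ may have directed edges $A\to B$ and undirected edges
$A\sim B$, and two nodes may be joined in more than one way. The
{\em boundary} $\bd(A)$ consists of the parents of $A$ and of its neighbors
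$\nb(A)$. For a set $U$, put $\bd(U)=\bigcup_{A\in U}\bd(A)\setminus U$. The
set $U$ is {\em ancestral} if $\bd(U)=\emptyset$, and $\an(U)$ is the
smallest ancestral set containing $U$.

A {\em path} follows undirected edges either way and directed edges forwards.
The {\em blocks} of $\cG$ are the classes of mutually reachable nodes.
Ancestral sets are unions of blocks, and we always order the blocks so that
the boundary of each lies in earlier ones. The {\em chain components} are the
connected components formed by the undirected edges. A {\em chain graph} has
no directed edge inside a block, that is, no directed cycle; its blocks are
its chain components. In a chain graph, $B$ is a {\em descendant} of $A$ if
some path from $A$ to $B$ contains a directed edge, and a {\em strict
descendant} if some such path starts with one.

The {\em moral graph} $\cM(U)$ of an ancestral set $U$ is an undirected graph
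on $U$. Two nodes are adjacent in it if they are joined in $\cG$, or if they
have children in a common chain component contained in $U$. Note that
$\cM(U)$ is a subgraph of $\cM(V)$ when $U\subseteq V$. A set of nodes,
possibly empty, is {\em complete} if its members are pairwise adjacent.

\begin{definition}[GMC]
For every ancestral set $U$ and disjoint $\cN_1,\cN_2,\cN_3\subseteq U$ such
that $\cN_2$ separates $\cN_1$ from $\cN_3$ in $\cM(U)$, the sets $\cN_1$ and
$\cN_3$ are independent given $\cN_2$.
\end{definition}

\begin{definition}[LMC, for chain graphs]
Given $\bd(A)$, each node $A$ is independent of the set of all other nodes
that are neither in $\bd(A)$ nor descendants of $A$.
\end{definition}

On a chain graph, the condition originally proposed for LCNs is obtained by
writing ``strict descendants'' in the last definition
\cite[Sections 4 and 5]{Cozman}. We call that variant LMC(LCN).

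We also need a pairwise condition for partially defined functions. Let $\cH$
be undirected and let $F$ be a set of configurations. A function
$w:F\to[0,\infty)$ is {\em pairwise Markov} for $\cH$ if
\begin{equation}\label{eq:square}
w(a,b,z)\,w(a',b',z)=w(a,b',z)\,w(a',b,z)
\end{equation}
whenever the four configurations are in $F$ and the first two arguments are
values of distinct non-adjacent variables. For a distribution on all
configurations, this says that non-adjacent variables are independent given
the rest. On an undirected graph, a distribution that is a product of
nonnegative functions of complete sets satisfies the GMC; the GMC implies the
LMC; and the LMC implies the pairwise condition. These three facts do not need
positivity \cite[Section 3.2]{Lauritzen}.

\begin{definition}[Factorization]\label{def:fact}
A distribution $\PP$ {\em factorizes} over $\cG$ if
$\PP(x)=\prod_K q_K(x_K,x_{\bd(K)})$, with one term per block $K$, where
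\begin{itemize}
\item $q_K(x_K,x_{\bd(K)})=\PP(x_K\mid x_{\bd(K)})$ whenever
$\PP(x_{\bd(K)})>0$, and
\item $q_K$ is a product of nonnegative functions of subsets of
$K\cup\bd(K)$ that are complete in $\cM(\an(K))$.
\end{itemize}
\end{definition}

For an undirected graph this just says that $\PP$ is a product of nonnegative
functions of complete sets. For a chain graph it is the usual two-level
factorization.

\section{Hard Constraints in Logical Credal Networks}

A LCN contains assessments $\alpha\le\PP(\phi\mid\varphi)\le\beta$, divided
into two sets $\mathcal{T}_U$ and $\mathcal{T}_D$. Each assessment contributes
directed edges from the variables of $\varphi$ to those of $\phi$. One in
$\mathcal{T}_U$ also contributes undirected edges among the variables of
$\phi$. The resulting graph is the {\em mixed-structure}; replacing each pair
of opposite directed edges by an undirected edge gives the {\em structure}
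\cite{Cozman}. Our results apply to both, and we allow variables with any
finite set of values.

A {\em hard constraint} is an assessment $\PP(\phi)=1$. Cozman
\cite[Section 5]{Cozman} suggests that factorization survives if each hard
constraint is placed in $\mathcal{T}_U$ and all configurations that satisfy
the hard constraints have positive probability. This is correct for the
constraint $A\vee B$ discussed there, but not in general.

\begin{example}\label{ex:hexagon}
For $i\in\{1,2,3\}$, with indices modulo $3$, put in $\mathcal{T}_U$
\[
\PP(A_i\leftrightarrow B_i)=1,\qquad \PP(A_i)=1/2,\qquad
\PP(B_i\wedge A_{i+1})=1/4 .
\]
The structure is in Figure~\ref{fig:hexagon}. Let $b_i$ be the common value of
$A_i$ and $B_i$. The distributions that satisfy the assessments and are
positive on the eight allowed configurations are
\[
\PP(b_1,b_2,b_3)=\bigl(1+\varepsilon(-1)^{b_1+b_2+b_3}\bigr)/8,
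\qquad -1<\varepsilon<1 .
\]
All of them satisfy the GMC (Lemma~\ref{lem:clusters} below). A complete set
involves at most two bits, so a factorization forces the probabilities of the
even triples and of the odd triples to have equal products; that is,
$\varepsilon=0$. Thus $\PP(A_1\wedge A_2\wedge A_3)$ ranges over $(0,1/4)$,
while an inference that assumes factorization returns exactly $1/8$.
\end{example}

\begin{figure}[t]
\centering
\begin{tikzpicture}[every node/.style={draw,rounded corners}]
\node (a1) at (120:1.4) {$A_1$}; \node (b1) at (60:1.4) {$B_1$};
\node (a2) at (0:1.4) {$A_2$};   \node (b2) at (300:1.4) {$B_2$};
\node (a3) at (240:1.4) {$A_3$}; \node (b3) at (180:1.4) {$B_3$};
\draw[line width=2pt] (a1)--(b1) (a2)--(b2) (a3)--(b3);
\draw (b1)--(a2) (b2)--(a3) (b3)--(a1);
\end{tikzpicture}
\caption{The structure in Example~\ref{ex:hexagon}. Thick edges carry hard
constraints.}
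\label{fig:hexagon}
\end{figure}

So the kind of constraint matters. A {\em language} $\Gamma$ is a finite set
of relations $R\subseteq D_{t_1}\times\dots\times D_{t_n}$, $n\ge1$, over
finitely many types. A {\em $\Gamma$-theory} consists of finitely many typed
variables and hard constraints $R(A_1,\dots,A_n)$, where $R\in\Gamma$ and the
$A_i$ are variables of the right types, not necessarily distinct. Its
{\em models} are the configurations that satisfy all its constraints. A
distribution is {\em regular} for the theory if its support is exactly the set
of models.

An undirected graph {\em covers} a theory if the variables of each constraint
form a complete set. Any covering graph is the structure of a LCN with those
hard constraints, because vacuous assessments can supply the remaining edges.

{\em Evidence} is a configuration $z$ of a set $Z$ of variables, possibly
empty. It determines the {\em section} $S|z=\{x\in S:x_Z=z\}$ of a set $S$,
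and the variables outside $Z$ are then {\em free}.

\begin{definition}
A set $S$ of configurations {\em copies} if there are a section $S|z$ and a
non-constant function $b:S|z\to\{0,1\}$ that can be read from either of two
distinct variables: $b(x)=h_A(x_A)=h_B(x_B)$ on $S|z$. A language copies if
the set of models of one of its theories does.
\end{definition}

Let $\mathbf{H}_\Gamma$ be the relational structure on the disjoint union of
the $D_t$ whose relations are those of $\Gamma$, the sets $D_t$, and all
singletons. Testing a $\Gamma$-theory for consistency with evidence amounts to
testing for a homomorphism to $\mathbf{H}_\Gamma$. This problem is
{\em first-order definable} if some first-order sentence holds in exactly
those finite structures that have such a homomorphism.

We can now state the main result.

\begin{theorem}\label{thm:main}
For a language $\Gamma$, the following are equivalent.
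\begin{enumerate}
\item[(a)] For every $\Gamma$-theory and every undirected graph covering it,
each regular distribution that satisfies the GMC factorizes.
\item[(b)] For every $\Gamma$-theory and every undirected graph covering it,
each regular distribution that satisfies the LMC satisfies the GMC.
\item[(c)] $\Gamma$ does not copy.
\item[(d)] Consistency of $\Gamma$-theories with evidence is first-order
definable.
\end{enumerate}
These conditions can be decided in polynomial time from the sets $D_t$ and the
tables of the relations.
\end{theorem}

The proof takes the next two sections. Theorem~\ref{thm:failure} shows how
badly (a) fails for a language that copies, and Theorem~\ref{thm:cycles}
extends (a) to all graphs for a language that does not.

\section{Copying and Dismantling}\label{sec:dismantling}

In this section we turn the absence of copying into a tool. Dismantling was
connected to hard constraints by Brightwell and Winkler \cite{BW}. The
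equivalences among dismantling, links and connectivity below are essentially
due to Larose, Loten and Tardif \cite{LLT} and to Brice\~no, Bulatov, Dalmau
and Larose \cite{BBDL}. We prove the typed version that we use.

A {\em step} changes the value of one variable. A set of configurations is
{\em connected} if any two of its members are joined by steps within the set.

\begin{lemma}\label{lem:copy}
A set $S$ copies if and only if one of its sections is disconnected. In that
case some section has at least two free variables and carries a non-constant
bit that can be read from each free variable.
\end{lemma}
\begin{proof}
A bit that can be read from two variables cannot change in one step, so the
section that carries it is disconnected. Conversely, choose a disconnected
section $S|z$ with $Z$ maximal. It has at least two free variables, as
otherwise it would be connected. For a free variable $A$ and a value $a$, the
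members of $S|z$ with $x_A=a$ form a connected set, by maximality. Hence the
indicator of a fixed connected component of $S|z$ is a function of $x_A$.
\end{proof}

A {\em pair} of type $t$ is an element $(a,b)$ of $D_t\times D_t$, tagged by
$t$; it is {\em diagonal} if $a=b$. For a set $\cP$ of pairs and $R\in\Gamma$,
let $R[\cP]$ consist of the tuples $((a_1,b_1),\dots,(a_n,b_n))$ with entries
in $\cP$ such that $(a_1,\dots,a_n)$ and $(b_1,\dots,b_n)$ are in $R$. A pair
$e\in\cP$ is {\em dominated} by another pair $e'\in\cP$ of the same type if,
for every $R$, replacing any one occurrence of $e$ by $e'$ in a tuple of
$R[\cP]$ gives a tuple of $R[\cP]$.

A {\em dismantling} starts with the set $\cP_0$ of all pairs and repeatedly
deletes a non-diagonal pair that is dominated in the current set. It
{\em reaches the diagonal} if only diagonal pairs remain.

\begin{definition}
A {\em link} is a sequence $p_0,\dots,p_L$ of binary operations, each defined
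on every $D_t$, with
\[
p_0(a,b)=a,\qquad p_L(a,b)=b,\qquad p_i(a,a)=a .
\]
A set $S$ of configurations (or a relation) is {\em closed} under the link if,
for all $x,y\in S$ and $i<L$, it contains every $u$ such that
$u_A\in\{p_i(x_A,y_A),\,p_{i+1}(x_A,y_A)\}$ for all $A$.
\end{definition}

\begin{lemma}\label{lem:closed}
Fix a link. The set of all configurations is closed. Closed sets remain closed
under intersection, projection, addition of unconstrained variables, and the
operation $S\mapsto\{z:(a,z)\in S\}$ that fixes a variable. If the relations
of $\Gamma$ are closed, so is the set of models of every $\Gamma$-theory.
Finally, any two members of a closed set are joined within it by steps that
only change variables on which they differ.
\end{lemma}
\begin{proof}
For a projection, extend $x$ and $y$ to members of $S$, and extend $u$ by
$p_i$ on the remaining variables. For fixing a variable, use $p_i(a,a)=a$.
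For models, apply the definition to each constraint. The other closure claims
are immediate. For the last claim, go from $p_i(x,y)$ to $p_{i+1}(x,y)$ one
variable at a time, for $i=0,\dots,L-1$.
\end{proof}

\begin{lemma}\label{lem:equiv}
For a language $\Gamma$, the following are equivalent:
(i) $\Gamma$ does not copy;
(ii) every dismantling that cannot be continued reaches the diagonal;
(iii) some dismantling reaches the diagonal;
(iv) all relations of $\Gamma$ are closed under a common link.
\end{lemma}
\begin{proof}
Consider any dismantling $\cP_0\supset\dots\supset\cP_\ell$. Let $r_0$ be the
identity, and obtain $r_i:\cP_0\to\cP_i$ by applying $r_{i-1}$ and then
replacing the $i$th deleted pair by a pair that dominates it. The map $r_i$
fixes $\cP_i$. As occurrences can be replaced one at a time, induction on $i$
gives the following fact. If we apply $r_{i-1}$ to some entries of a tuple of
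$R[\cP_0]$ and $r_i$ to the others, we get a tuple of $R[\cP_{i-1}]$. In
particular $r_i$ maps $R[\cP_0]$ into $R[\cP_i]$.

(i)$\Rightarrow$(ii). Suppose $\cP=\cP_\ell$ contains a non-diagonal pair; we
show that the dismantling can be continued. Let $k\ge1$ bound the arities in
$\Gamma$. Form a theory with a variable $X_{e,j}$, of the type of $e$, for each
$e\in\cP$ and $1\le j\le k$. Its constraints are
$R(X_{e_1,j_1},\dots,X_{e_n,j_n})$ for all $R$, all
$(e_1,\dots,e_n)\in R[\cP]$ and all distinct $j_1,\dots,j_n$. Giving
$X_{e,j}$ the first coordinate of $e$ defines a model $x$, and giving it the
second defines a model $y$. By Lemma~\ref{lem:copy} there are steps
$y=y^0,y^1,\dots,y^q=x$ through models that leave $X_{e,j}$ unchanged for all
diagonal $e$. Put
\[
g^s(e,j)=r_\ell\bigl(x_{X_{e,j}},\,y^s_{X_{e,j}}\bigr)\in\cP .
\]
Each $g^s$ sends the arguments of every constraint $R(\cdots)$ to a tuple of
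$R[\cP]$. We have $g^0(e,j)=e$, while $g^q$ has only diagonal values. The
first $g^s$ that differs from $g^0$ does so at a single $(e,j)$, with $e$
non-diagonal. Let $e'=g^s(e,j)$. Given a tuple of $R[\cP]$ with $e$ in
position $i$, choose distinct indices with $j_i=j$ and apply $g^s$ to the
corresponding constraint. The result is that tuple with just this occurrence
replaced by $e'$. So $e'$ dominates $e$.

(ii)$\Rightarrow$(iii) is clear.

(iii)$\Rightarrow$(iv). For $0\le i\le\ell$, let $p_i(a,b)$ be the first
coordinate of $r_i(a,b)$ and $p_{2\ell-i}(a,b)$ the second. The two
definitions of $p_\ell$ agree because $r_\ell$ has diagonal values. These
operations form a link, and the fact above says that each relation is closed
under it.

(iv)$\Rightarrow$(i). By Lemma~\ref{lem:closed}, all sections of sets of
models are connected. Apply Lemma~\ref{lem:copy}.
\end{proof}

\begin{example}\label{ex:links}
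Suppose each type has a {\em safe} value $*$, one that can replace any entry
of that type in any tuple of any relation. Then $\Gamma$ is closed under the
link with $L=2$ and $p_1(a,b)=*$ for $a\ne b$.

The constraint $|A-B|\le1$ on $\{0,\dots,q\}$ has no safe value when $q\ge3$.
It is still closed under a link: take $p_i(a,b)=\min(a,\max(b,q-i))$ and
$p_{2q-i}(a,b)=p_i(b,a)$ for $0\le i\le q$. Each operation preserves the
constraint, and consecutive operations differ only by exchanging one fixed
pair of consecutive values.

The constraint $A\ne B$ on $q\ge2$ values copies: require $q$ variables to be
distinct, and observe all but two.
\end{example}

\section{Undirected Graphs and Factorization}

Connectivity of the support is known to govern the intersection property of
conditional independence \cite{Fink}. However, connected sections do not
suffice for factorization. The counterexample of Moussouris \cite{Moussouris}
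has support $\{0000,1000,1100,1110,1111,0111,0011,0001\}$, and all sections of
this set are connected. A link gives more, because it moves all configurations
towards a common one by maps that act on each variable separately. This lets
us use the familiar telescoping product of ratios \cite{Besag} recursively.

\begin{lemma}\label{lem:key}
Fix a link and an undirected graph $\cH$ on $\cN$. Let $F$ be closed, and let
$w:F\to[0,\infty)$ be pairwise Markov for $\cH$, with closed support $E$. If
$w(x)$ depends only on $x_W$, then $w$ is, on $F$, a product of nonnegative
functions of complete subsets of $W$.
\end{lemma}
\begin{proof}
We use induction on $|W|$, for all $\cN$ and $\cH$ at once. If $W$ or $E$ is
empty, then $w$ is constant. Otherwise fix $o\in E$ and list the $n$ variables
of $\cN$. For $j=in+k$, with $0\le i<L$ and $0\le k\le n$, let $T_jx$ have
value $p_{i+1}(x_A,o_A)$ on each of the first $k$ variables $A$, and value
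$p_i(x_A,o_A)$ on the others. Then:
\begin{itemize}
\item $T_0x=x$ and $T_{Ln}x=o$;
\item each $T_j$ maps $F$ into $F$ and $E$ into $E$;
\item $(T_jx)_A$ depends only on $x_A$;
\item $T_jx$ and $T_{j+1}x$ agree outside one variable, which depends only on
$j$.
\end{itemize}

We construct, for each $j<Ln$, a product $\rho_j$ of nonnegative functions of
complete subsets of $W$ such that
\begin{equation}\label{eq:ratio}
\rho_j(x)=\frac{w(T_jx)}{w(T_{j+1}x)}
\qquad\text{whenever $x\in F$ and $T_{j+1}x\in E$.}
\end{equation}
Let $A$ be the variable at which $T_j$ and $T_{j+1}$ may differ. If
$A\notin W$, take $\rho_j=1$. If $A\in W$, define for any two values $a,b$ of
$A$, with $z$ a configuration of $\cN\setminus\{A\}$,
\[
F^{ab}=\{z:(a,z)\in F,\ (b,z)\in E\},\qquad
w^{ab}(z)=\frac{w(a,z)}{w(b,z)}\quad(z\in F^{ab}).
\]
The support of $w^{ab}$ is $\{z:(a,z)\in E,\ (b,z)\in E\}$. Both this set and
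$F^{ab}$ are closed, by Lemma~\ref{lem:closed}. Dividing two instances of
\eqref{eq:square} shows that $w^{ab}$ is pairwise Markov for $\cH$ with $A$
removed.

Moreover, $w^{ab}$ depends only on the variables in $W'=W\cap\nb(A)$. By the
last part of Lemma~\ref{lem:closed}, it is enough to compare $z,z'\in F^{ab}$
that differ at a single variable $B\notin W'$. If $B\notin W$, neither the
numerator nor the denominator changes. If $B\notin\nb(A)$, then
\eqref{eq:square} gives $w(a,z)w(b,z')=w(a,z')w(b,z)$, so the ratio does not
change.

As $|W'|<|W|$, induction gives $w^{ab}(z)=\prod_C\psi^{ab}_C(z_C)$ on
$F^{ab}$, where $C$ runs over the complete subsets of $W'$. Extend the factors
to all configurations of their arguments with arbitrary nonnegative values,
and set
\[
\rho_j(x)=\prod_C\psi^{ab}_C\bigl((T_jx)_C\bigr),
\qquad\text{where } a=(T_jx)_A,\quad b=(T_{j+1}x)_A .
\]
This satisfies \eqref{eq:ratio}. The factor indexed by $C$ depends only on
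$x_{C\cup\{A\}}$, and $C\cup\{A\}$ is a complete subset of $W$.

It remains to check that $w(x)=w(o)\prod_j\rho_j(x)$ on $F$. If $x\in E$, all
$T_jx$ are in $E$ and the product telescopes. If $x\in F\setminus E$, there is
a $j$ with $T_jx\notin E$ and $T_{j+1}x\in E$. Then $\rho_j(x)=0$ by
\eqref{eq:ratio}, and both sides vanish.
\end{proof}

Note that the lemma factorizes the zeros as well, and does not assume that the
graph covers any constraints.

We turn to languages that copy. Identical variables are a standard device for
separating Markov conditions \cite[Section 3.2]{Lauritzen}. Here we use copied
bits to make a graph with small cliques behave like a large complete graph.

\begin{lemma}\label{lem:clusters}
Let $\cH$ cover a theory with set of models $S$. Partition the variables into
$Z$ and nonempty sets $W_1,\dots,W_m$, and let $z$ be evidence on $Z$. Assume:
\begin{itemize}
\item each node of $Z$ is adjacent to all other nodes, each $W_i$ induces a
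connected subgraph, and any two of the $W_i$ are joined by an edge;
\item there is a map $b:S|z\to\{0,1\}^m$ whose coordinate $b_i$ can be read
from each single variable of $W_i$;
\item there are $x^\beta\in S|z$, for $\beta\in\{0,1\}^m$, such that
$b(x^\beta)=\beta$ and $x^\beta_{W_i}$ depends only on $\beta_i$.
\end{itemize}
For a positive function $\theta$ on $\{0,1\}^m$, let $\PP_\theta(x)$ be
proportional to $\theta(b(x))$ on $S|z$, to $1$ on the rest of $S$, and to $0$
outside $S$. Then $\PP_\theta$ is regular and satisfies the GMC.

Let $\theta^*$ equal $2$ at $(1,\dots,1)$ and $1$ elsewhere. Then
$\PP_{\theta^*}$ is neither a product, nor a limit of products, of functions
that each ignore some $W_i$.
\end{lemma}
\begin{proof}
Any separation extends to a partition $\cN_1,\cN_2,\cN_3$ of $\cN$ with the
same separator and no edge between $\cN_1$ and $\cN_3$. So it suffices to
treat such partitions, with $\cN_1$ and $\cN_3$ nonempty; then
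$Z\subseteq\cN_2$. Let $x,y$ agree on $\cN_2$, and obtain $x',y'$ by
exchanging their values on $\cN_3$. Independence amounts to
$\PP_\theta(x)\PP_\theta(y)=\PP_\theta(x')\PP_\theta(y')$.

Each constraint avoids $\cN_1$ or $\cN_3$, so $x,y$ are both models if and only
if $x',y'$ are. We may thus assume that all four are models, and that $x_Z=z$.
Let $J$ be the union of those $W_i$ for which $b_i(x)\ne b_i(y)$. The
configurations $x$ and $y$ differ on every variable of $J$, so $J$ avoids
$\cN_2$. Since $J$ is empty or connected, it lies in $\cN_1$ or in $\cN_3$. In
the first case $(b(x'),b(y'))=(b(x),b(y))$, and in the second
$(b(x'),b(y'))=(b(y),b(x))$. The GMC follows.

A function $Q$ that ignores $W_i$ takes the same value at $x^\beta$ when
$\beta_i$ is flipped. Hence
\[
\prod_{\beta_1+\dots+\beta_m\text{ even}}Q(x^\beta)=
\prod_{\beta_1+\dots+\beta_m\text{ odd}}Q(x^\beta).
\]
This identity passes to products and to limits. For $Q=\PP_{\theta^*}$ its two
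sides differ by a factor of $2$.
\end{proof}

\begin{theorem}\label{thm:failure}
Suppose $\Gamma$ copies. There is a constant $c$ such that, for every
$m\ge3$, some $\Gamma$-theory with at most $cm^2$ variables has a covering
graph $\cH$, with no complete set larger than $c$, for which:
\begin{enumerate}
\item the regular distributions satisfying the GMC include a family with
$2^m-1$ free parameters;
\item one of them is neither a product, nor a limit of products, of functions
that each depend on a complete set or on fewer than $m$ variables;
\item that distribution satisfies the LMC but not the GMC for another covering
graph $\cH_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a theory, evidence $z$ on $Z$, and a bit as in Lemma~\ref{lem:copy}. Let
$c$ be the number of variables and let $A,B$ be two free ones. Make one replica
of the theory for each ordered pair $(i,j)$ of distinct elements of
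$\{1,\dots,m\}$. All replicas share $Z$. Those with the same $i$ also share
their version of $A$, and all other variables are distinct. Call $B_{ij}$ the
version of $B$ in replica $(i,j)$, and let $W_i$ contain the free variables of
the replicas with first index $i$.

In $\cH_0$, join two variables if they belong to a common replica. Obtain
$\cH$ by adding the edges $B_{ij}\sim B_{ji}$. A complete set of $\cH$ lies in
one replica or in some $Z\cup\{B_{ij},B_{ji}\}$. So it has at most $c$ nodes
and meets at most two of the $W_i$.

Given $z$, the replicas with first index $i$ carry one bit $b_i$, because they
share a free variable. Fix members $s^0,s^1$ of the original section with bits
$0,1$, and let $x^\beta$ equal $s^{\beta_i}$ on each replica $(i,j)$. Now
Lemma~\ref{lem:clusters} applies. By varying $\theta$ we obtain any positive
distribution of $(b_1,\dots,b_m)$ given $z$, which proves the first claim. The
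second holds for $\PP=\PP_{\theta^*}$, since each function mentioned there
ignores some $W_i$.

For the third claim, the LMC is vacuous at nodes of $Z$. If $C\in W_i$, we can
read $b_i$ from another variable. Thus $\PP$ is the product of the indicators
of the constraints that involve $C$ and a function that ignores $C$. This
gives the LMC at $C$ in $\cH_0$. On the other hand, $Z$ separates $W_1$ from
the other free variables in $\cH_0$, while
\[
\PP(x^{11\dots1})\,\PP(x^{00\dots0})=2\,\PP(x^{10\dots0})\,\PP(x^{01\dots1}).
\]
So the GMC fails.
\end{proof}

A factorization over this graph $\cH$ would have only $O(m^2)$ parameters. The
loss is therefore exponential for every language that copies.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Gamma$ copies, Theorem~\ref{thm:failure} refutes (a) and (b). If it does
not, Lemmas~\ref{lem:equiv} and~\ref{lem:closed} show that regular
distributions have closed supports under some link. Either Markov condition
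implies the pairwise one. Lemma~\ref{lem:key}, with $F$ the set of all
configurations and $W=\cN$, gives a factorization and hence the GMC. So (a),
(b) and (c) are equivalent, and Lemma~\ref{lem:equiv} provides a polynomial
test: delete dominated non-diagonal pairs for as long as possible.

For (d) we use the theorem of Larose, Loten and Tardif \cite{LLT} (see also
\cite[Section 6]{BBDL}). It concerns a finite relational structure
$\mathbf{H}$ that is a core, meaning that all its endomorphisms are
automorphisms. It states that the existence of a homomorphism to $\mathbf{H}$
is first-order definable if and only if $\mathbf{H}^2$ can be reduced to its
diagonal by successively deleting dominated elements, with domination defined
by one-occurrence replacement as above.

The singleton relations make $\mathbf{H}_\Gamma$ a core, and in its square they
contain only diagonal elements. An element of the square whose coordinates
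have different types occurs in no relation, so it can be deleted at once. The
relations $D_t$ ensure that a pair of type $t$ is dominated only by pairs of
type $t$. The criterion is therefore condition (iii) of
Lemma~\ref{lem:equiv}.
\end{proof}

\section{Chain Graphs and Directed Cycles}

For positive distributions, the equivalence of Markov conditions and
factorization on chain graphs is due to Frydenberg \cite{Frydenberg}. Koster
\cite{Koster} obtained factorizations in the presence of directed cycles, and
Cozman et al.\ \cite{Cozman25} brought his theory to LCNs. We now show that
directed edges place no further restriction on the language.

\begin{theorem}\label{thm:cycles}
Suppose $\Gamma$ does not copy. Let $\PP$ be regular for a $\Gamma$-theory,
and let $\cG$ be any graph on its variables, possibly with directed cycles.
Then $\PP$ satisfies the GMC if and only if it factorizes over $\cG$. If $\cG$
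is a chain graph, these properties are also equivalent to the LMC and to the
LMC(LCN).
\end{theorem}

There is no covering assumption here. Hard constraints may be placed in
$\mathcal{T}_U$ or in $\mathcal{T}_D$, and an implication
$\varphi\to\phi$ may be written as $\PP(\phi\mid\varphi)=1$.

\begin{proof}
Fix a link under which the support $S$ of $\PP$ is closed. The supports $S_U$
of all marginals are then closed.

{\em Factorization implies the GMC.}
Modify $q_K$ where $\PP(x_{\bd(K)})=0$ to obtain a conditional distribution
$\tilde q_K$ of $x_K$ given $x_{\bd(K)}$. The product of the $\tilde q_K$ is a
probability distribution that agrees with $\PP$ on $S$, so it equals $\PP$.
For ancestral $U$, summing out the other blocks in reverse order gives
$\PP(x_U)=\prod_{K\subseteq U}\tilde q_K$. If $K$ is the last block in $U$, it
follows that
$\PP(x_U)=\PP(x_{U\setminus K})\tilde q_K=\PP(x_{U\setminus K})q_K$. By
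induction, $\PP(x_U)=\prod_{K\subseteq U}q_K$. This is a product over complete
sets of $\cM(U)$, which gives the required independence relations.

{\em The GMC implies factorization.}
Let $K$ be a block, and let $U\supseteq K$ be such that $U$ and
$U'=U\setminus K$ are both ancestral. No node of $K$ has a child or a neighbor
in $U'$. So if a node of $K$ has a child in a chain component inside $U$, that
component lies in $K$. Consequently $\bd(K)$ separates $K$ from
$U'\setminus\bd(K)$ in $\cM(U)$, and the GMC gives
\begin{equation}\label{eq:block}
\PP(x_K\mid x_{U'})=\PP(x_K\mid x_{\bd(K)})\qquad\text{for }x_{U'}\in S_{U'}.
\end{equation}

First take $U=\an(K)$. Here $U'$ is ancestral, since a node that reaches $K$
and is reached from $K$ belongs to $K$. On the closed set
$F=\{x_U:x_{U'}\in S_{U'}\}$, consider $w(x_U)=\PP(x_U)/\PP(x_{U'})$, whose
support is $S_U$. The numerator is pairwise Markov for $\cM(U)$. The
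denominator is pairwise Markov for the subgraph $\cM(U')$ and ignores $K$, so
it too is pairwise Markov for $\cM(U)$. The same then holds for $w$. By
\eqref{eq:block}, we can apply Lemma~\ref{lem:key} with $W=K\cup\bd(K)$, and
we obtain a function $q_K$ with both properties in Definition~\ref{def:fact}.

Now take $U$ to be the union of the blocks up to and including $K$. Equation
\eqref{eq:block} gives $\PP(x_U)=\PP(x_{U'})q_K$ for all $x_U$, and so
$\PP=\prod_Kq_K$.

{\em On a chain graph, the LMC implies factorization.}
Keep this last choice of $U$. Let $\cH$ be the undirected graph on $U$ in
which $U'$ is complete and each $A\in K$ is joined to $\bd(A)$. A non-adjacent
pair consists of some $A\in K$ and a node outside $\bd(A)$. As $A$ has no
descendants in $U$, the LMC makes the marginal on $U$ pairwise Markov for
$\cH$. Lemma~\ref{lem:key} gives $\PP(x_U)=f(x_{U'})\,g(x_K,x_{\bd(K)})$,
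where $g$ collects the factors of the complete sets that meet $K$. These sets
are complete in $\cM(\an(K))$, and so is $\bd(K)$, because $K$ is a chain
component. Put $q_K=g/\sum_{x_K}g$, with $0/0=0$. Then
$\PP(x_U)=\PP(x_{U'})q_K$, and these functions form a factorization.

{\em On a chain graph, the GMC implies the LMC(LCN), which implies the LMC.}
The nodes that are not strict descendants of $A$ form an ancestral set $U$ in
which $A$ has no children. The nodes adjacent to $A$ in $\cM(U)$ are therefore
those of $\bd(A)$, which gives the first implication. The second holds because
strict descendants are descendants.
\end{proof}

Together with Theorem~\ref{thm:failure}, this result identifies exactly the
languages for which regularity can take the place of positivity in Cozman's
factorization theorem. With directed cycles one does need the global
condition, as the local one may impose no independence at all
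\cite[Section 6]{Cozman}.

\section{Propositional Languages}

We now suppose that all variables are propositions. Types remain useful: when
first-order formulas are grounded, the type of an atom can be its predicate.

\begin{definition}
A language is {\em non-recursive Horn} if its types can be linearly ordered so
that each relation is defined by a conjunction of clauses over its arguments,
of the forms
\[
\neg(A_1\wedge\dots\wedge A_n)\qquad\text{and}\qquad
A_1\wedge\dots\wedge A_n\to B\qquad(n\ge0),
\]
where, in the second form, the type of each $A_i$ strictly precedes that of
$B$. Clauses of the first form are {\em negative}.
\end{definition}

\begin{theorem}\label{thm:horn}
A propositional language satisfies the conditions of Theorem~\ref{thm:main} if
and only if it becomes non-recursive Horn after exchanging the truth values of
some types.
\end{theorem}
\begin{proof}
Let the language be non-recursive Horn, with types $t_1<\dots<t_s$. For
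$0\le i\le s$, let $p_i(a,b)$ be $a\wedge b$ on the first $i$ types and $a$ on
the others, and let $p_{2s-i}(a,b)=p_i(b,a)$. We show that every clause is
closed under this link. By symmetry, consider $x,y$ that satisfy the clause and
a tuple $u$ whose entries come from $p_{i-1}(x,y)$ and $p_i(x,y)$, with
$1\le i\le s$. Since $u\le x$, a negative clause holds in $u$. Suppose $u$
violates a clause with head $B$. Its body holds in $x$, so $x_B=1$. Hence
$y_B=0$ and the type of $B$ is at most $t_i$. On the body we then have
$u=x\wedge y$, so $y$ violates the clause, a contradiction.
Lemma~\ref{lem:equiv} shows that the language does not copy.

Conversely, suppose $\Gamma$ does not copy. We order the types and choose their
truth values, one type at a time, so that for every $R\in\Gamma$:
\begin{quote}
$(*)$ if $x,y\in R$ agree on all positions whose type precedes that of position
$j$, and $x_j=1$, $y_j=0$, then changing $x_j$ to $0$ gives a tuple of $R$.
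\end{quote}
Assume that a dismantling has deleted exactly the non-diagonal pairs of the
types chosen so far. If any type remains, Lemma~\ref{lem:equiv} gives a
non-diagonal pair $e$ of a remaining type $t$, dominated by some $e'$. The
current set of pairs is symmetric, so we may assume that $e$ and $e'$ differ in
the first coordinate. Choose the truth values of $t$ so that $e=(1,0)$, and
make $t$ the next type. Domination then gives $(*)$ for $t$. In turn, $(*)$
shows that $(0,0)$ dominates both $(1,0)$ and $(0,1)$. Delete them and
continue.

Each $R$ is closed under entrywise conjunction. Indeed, for distinct
$x,y\in R$, apply $(*)$ at a position of earliest type where they differ, to
whichever tuple has a $1$ there. This preserves $x\wedge y$ and removes one
difference, so by repeating it we reach $x\wedge y$ within $R$.

Let $x$ satisfy all clauses of the two permitted forms that are valid in $R$;
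we show that $x\in R$. Some $y\in R$ has $y\ge x$, for otherwise the positions
where $x$ is $1$ would form a valid negative clause. Take such a $y$ minimal,
and suppose $y\ne x$. Let $j$ be a position of earliest type with $y_j=1$ and
$x_j=0$. Consider the clause with head $j$ whose body consists of the positions
of earlier types where $x$ is $1$. As $x$ violates it, so does some $u\in R$.
Then $y\wedge u$ is in $R$, agrees with $y$ on the earlier types, and is $0$ at
$j$. By $(*)$ we can change $y_j$ to $0$, which contradicts minimality.
\end{proof}

\begin{example}
Take all groundings of the hard constraints
\[
\mathit{Smokes}(u)\wedge\mathit{Friends}(u,v)\to\mathit{Exposed}(v),
\qquad \neg\bigl(\mathit{Exposed}(v)\wedge\mathit{LowRisk}(v)\bigr).
\]
The predicate $\mathit{Exposed}$ has no safe value, but the language is
non-recursive Horn. Theorem~\ref{thm:cycles} thus applies for any population
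and any further assessments. If the head of the first rule is replaced by
$\mathit{Smokes}(v)$, the language copies: two people observed to be mutual
friends must agree on smoking.
\end{example}

A natural distributive lattice is the set of models of an acyclic family of
implications $A\to B$. Giving each proposition its own type, we recover the
theorem of Kahle and Sullivant \cite[Theorem 6.1]{KS} from
Theorem~\ref{thm:horn} and Lemma~\ref{lem:key}.

With a single type, Theorem~\ref{thm:horn} leaves few options. Apart from unit
clauses, either all clauses are negative or all are positive. One may object
that Example~\ref{ex:hexagon} has an easy cure, namely to merge $A_i$ with
$B_i$. We can say exactly when this cure works.

To {\em reduce} a satisfiable theory, replace each proposition that is constant
on the models by its value. Then keep one representative from each class of
propositions that are always equal or always opposite, and substitute it or
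its negation for the others. The models of the reduced theory are the
projections of the original models.

\begin{theorem}\label{thm:merge}
Let $\Gamma$ be a propositional language with a single type. Condition (a) of
Theorem~\ref{thm:main} holds for all reductions of $\Gamma$-theories if and
only if one of the following families of clauses defines all relations of
$\Gamma$:
\begin{enumerate}
\item clauses with at most two literals;
\item unit clauses, implications $A\to B$, and negative clauses;
\item unit clauses, implications $A\to B$, and positive clauses
$A_1\vee\dots\vee A_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Each family is closed under resolution, so it also defines the projections of
sets of models. The third family becomes the second when all propositions are
negated. Clauses of the first family fall into the second once we negate
propositions so that the all-zero configuration is a model. So the reduced set
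of models is defined by clauses of the second family. Their nontrivial
implications form no cycle, as no two remaining propositions are equivalent.
Give each proposition its own type, order the types along the implications, and
apply Theorem~\ref{thm:horn} and Theorem~\ref{thm:cycles}.

For the converse, recall that a {\em polymorphism} of $\Gamma$ is a Boolean
operation that preserves each relation when applied entrywise. Post's
classification \cite{Post} gives the following alternative. Either the
polymorphisms are all conjunctions, all disjunctions, or all affine (constants
being allowed in each case), or they include majority, $a\wedge(b\vee c)$, or
$a\vee(b\wedge c)$. The relations preserved by these last three operations are
those defined by the three families, respectively \cite{CKZ}. So assume the
first alternative.

Take propositions $X_u$ for $u\in\{0,1\}^3$. For each $R\in\Gamma$ and
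$r,r',r''\in R$, impose
$R(X_{(r_1,r'_1,r''_1)},\dots,X_{(r_n,r'_n,r''_n)})$. The models are the truth
tables of the ternary polymorphisms, and include the projections
$\pi_1,\pi_2,\pi_3$. Hence $X_u$ can be merged only with $X_{\bar u}$, where
$\bar u$ is the complement of $u$. A step from $\pi_1$ among the reduced models
would thus give a polymorphism that differs from $\pi_1$ at just one point, or
at just two complementary points.

There is no such polymorphism. An affine function other than $\pi_1$, or a
function that ignores its first argument, differs from $\pi_1$ at four or more
points. The function $a\wedge b\wedge c$ differs at three. Each of $a\wedge b$
and $a\wedge c$ differs at two points with equal first coordinates.
Disjunctions are dual. So the reduced set of models is disconnected.

Lemma~\ref{lem:copy} now gives evidence, a bit, and two free variables $A,B$.
Take three disjoint replicas of the theory; reducing their union amounts to
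reducing each one. Let $W_i$ be the free variables of the $i$th reduced
replica, and let $Z$ contain the observed variables of all three. Make each
$W_i$ complete, join each node of $Z$ to all other nodes, and add
$B_i\sim A_{i+1}$ with indices modulo $3$. This graph covers the reduced
theory, and no complete set meets all three $W_i$. Lemma~\ref{lem:clusters}
gives a regular distribution that satisfies the GMC and does not factorize.
\end{proof}

Merging therefore repairs 2-CNF constraints. It does not repair general Horn
clauses or parity constraints.

\section{Conclusion}

We classified the finite languages of hard constraints by whether they preserve
the passage from Markov conditions to factorization. A language preserves it
exactly when it cannot copy a bit, and the same condition serves for undirected
graphs, chain graphs and graphs with directed cycles. For a propositional LCN
the resulting rule is easy to state: hard constraints should form a
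non-recursive Horn program with integrity constraints, and should account for
all zero probabilities.

Several questions remain. The dichotomy ranges over all theories in a language
and all covering graphs, so a language that copies can still have well-behaved
instances. It would be useful to have classifications for restricted families
of graphs, where the results of Chandgotia \cite{Chandgotia} show that more is
possible, and for the groundings of a fixed first-order theory. We have also
treated merging only for propositions of a single type. Finally, the bounds of
a credal set may be attained at distributions with zeros that no hard
constraint requires. Our results do not cover those distributions, and one
would like to know when they are limits of regular members of the set.

\begin{thebibliography}{99}

\bibitem{Besag}
J.~Besag. Spatial interaction and the statistical analysis of lattice systems.
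{\em Journal of the Royal Statistical Society B}, 36:192--236, 1974.

\bibitem{BBDL}
R.~Brice\~no, A.~Bulatov, V.~Dalmau, and B.~Larose. Dismantlability,
connectedness, and mixing in relational structures.
{\em Journal of Combinatorial Theory B}, 147:37--70, 2021. arXiv:1901.04398.

\bibitem{BW}
G.~R. Brightwell and P.~Winkler. Gibbs measures and dismantlable graphs.
{\em Journal of Combinatorial Theory B}, 78:141--166, 2000.

\bibitem{Chandgotia}
N.~Chandgotia. Generalisation of the Hammersley--Clifford theorem on bipartite
graphs. {\em Transactions of the AMS}, 369:7107--7137, 2017. arXiv:1406.1849.

\bibitem{CM}
N.~Chandgotia and T.~Meyerovitch. Markov random fields, Markov cocycles and the
3-colored chessboard. {\em Israel Journal of Mathematics}, 215:909--964, 2016.

\bibitem{Cozman}
F.~G. Cozman. Markov conditions and factorization in logical credal networks.
In {\em ISIPTA}, PMLR 215:130--140, 2023. arXiv:2302.14146.

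\bibitem{Cozman25}
F.~G. Cozman, R.~Marinescu, J.~Lee, A.~Gray, and D.~D. Mau\'a. Dealing with
cycles in graph-based probabilistic models: the case of Logical Credal
Networks. In {\em ISIPTA}, PMLR 290:93--102, 2025.

\bibitem{CKZ}
N.~Creignou, P.~Kolaitis, and B.~Zanuttini. Structure identification of Boolean
relations and plain bases for co-clones.
{\em Journal of Computer and System Sciences}, 74:1103--1115, 2008.

\bibitem{Fink}
A.~Fink. The binomial ideal of the intersection axiom for conditional
probabilities. {\em Journal of Algebraic Combinatorics}, 33:455--463, 2011.

\bibitem{Frydenberg}
M.~Frydenberg. The chain graph Markov property.
{\em Scandinavian Journal of Statistics}, 17:333--353, 1990.

\bibitem{GL}
A.~Gandolfi and P.~Lenarda. A note on Gibbs and Markov random fields with
constraints and their moments.
{\em Mathematics and Mechanics of Complex Systems}, 4(3--4), 2016.

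\bibitem{GMS}
D.~Geiger, C.~Meek, and B.~Sturmfels. On the toric algebra of graphical models.
{\em Annals of Statistics}, 34:1463--1492, 2006.

\bibitem{HC}
J.~M. Hammersley and P.~Clifford. Markov fields on finite graphs and lattices.
Unpublished manuscript, 1971.

\bibitem{KS}
T.~Kahle and S.~Sullivant. Lattice supported distributions and graphical
models. arXiv:2411.03139, 2024.

\bibitem{Koster}
J.~T.~A. Koster. Markov properties of nonrecursive causal models.
{\em Annals of Statistics}, 24:2148--2177, 1996.

\bibitem{LLT}
B.~Larose, C.~Loten, and C.~Tardif. A characterisation of first-order
constraint satisfaction problems. {\em Logical Methods in Computer Science},
3(4), 2007. arXiv:0707.2562.

\bibitem{Lauritzen}
S.~L. Lauritzen. {\em Graphical Models}. Oxford University Press, 1996.

\bibitem{Marinescu}
R.~Marinescu, H.~Qian, A.~Gray, D.~Bhattacharjya, F.~Barahona, T.~Gao,
R.~Riegel, and P.~Sahu. Logical credal networks. In {\em NeurIPS}, 2022.
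arXiv:2109.12240.

\bibitem{Moussouris}
J.~Moussouris. Gibbs and Markov random systems with constraints.
{\em Journal of Statistical Physics}, 10:11--33, 1974.

\bibitem{Post}
E.~L. Post. {\em The Two-Valued Iterative Systems of Mathematical Logic}.
Princeton University Press, 1941.

\bibitem{Schaefer}
T.~J. Schaefer. The complexity of satisfiability problems.
In {\em STOC}, pages 216--226, 1978.

\end{thebibliography}
\end{document}
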